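\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Convergence of Adaptive Local Iterative Filtering with wave filters\\ and a sharp slope condition on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Local Iterative Filtering (ALIF) extracts an oscillatory component from a signal by repeatedly subtracting a moving average whose length $\ell(x)$ depends on the position. Finding a priori conditions for the convergence of this iteration has been an open problem since the method was introduced. We give such conditions for a class of filters generated by the wave equation. With the triangular filter on the circle, and with its analogue on the sphere, the iteration converges for every square-integrable signal whenever $|\nabla\ell|\le 1/2$. With any filter of the class it converges whenever $|\nabla\ell|\le1$, provided that the step is damped by a factor depending only on the filter. For one explicit two-scale filter no damping is needed. On the sphere the constant $1$ is sharp for both of these particular filters: any larger slope allows divergence, whatever the damping. For slopes at most $1/4$ we also prove convergence of the periodic Discrete ALIF iteration with the triangular filter, and of its spherical analogue on latitude--longitude grids when the length is at least five latitude steps.
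\end{abstract}

\section{Introduction}

The oscillations found in measured signals often change their frequency from one place to another. The Empirical Mode Decomposition \cite{huang} separates such oscillations by \emph{sifting}, that is, by subtracting a moving average many times. In Iterative Filtering (IF) \cite{lwz} the moving average is a convolution with a fixed filter. The Fourier transform then diagonalizes the iteration, which converges for every filter with nonnegative transform \cite{clz,cz}.

A filter of fixed length cannot follow a chirp. Cicone, Liu and Zhou \cite{clz} therefore introduced Adaptive Local Iterative Filtering (ALIF), where the length is a function $\ell(x)$. They observed numerically that $\ell$ must vary slowly, gave an a posteriori criterion, and asked under which conditions the method converges. The difficulty is that the moving average is no longer self-adjoint, while many of its eigenvalues lie near $0$, on the boundary of the region of convergence.

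Cicone, Garoni and Serra-Capizzano \cite{cgs} computed the asymptotic eigenvalue distribution of the ALIF matrices with the theory of Generalized Locally Toeplitz (GLT) sequences, and derived a necessary condition for convergence. Barbarino and Cicone \cite{conj} showed that this condition is not sufficient, and left open whether ALIF can be proved to converge at all. Cicone and Wu \cite{cw} studied the iteration on signals made of slowly modulated oscillations. Convergence for all signals has been obtained by changing the algorithm \cite{stab}: one either resamples the signal and applies IF, or replaces the moving average $K$ with a multiple of $K^TK$.

Barbarino, Cavassi and Cicone \cite{bcc} met the same difficulty when they extended IF to the sphere. Their GLT analysis showed that the direct extension with a conic filter need not converge. They related this failure to ALIF, adopted the product with the transpose as a remedy, and asked for a physical interpretation of the resulting operator. Their work raises the question of which spherical filter should take the place of the one-dimensional triangle, since the cone does not.

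In this work we answer that question through the wave equation, and the answer also gives a convergence theorem for ALIF. Up to normalization, the triangular average of length $t$ is the displacement at time $t$ of a string, initially at rest, on which the signal acts as a constant load. On the sphere the same rule gives a nonnegative isotropic filter of radius $t$. An adaptive average reads the displacement on the surface $t=\ell(x)$. If $|\nabla\ell|\le1$, the energy flux through this surface is nonnegative, and this inequality does the work that the Fourier transform does for IF. We call \emph{wave filters} the mixtures of this basic filter over scales (Definition \ref{def:wave}), and we prove the following.

\begin{itemize}
\item With the basic filter, ALIF converges for every $L^2$ signal if $|\nabla\ell|\le1/2$. With any wave filter it converges if $|\nabla\ell|\le1$ and the step is damped by an explicit factor. With one explicit two-scale filter it converges if $|\nabla\ell|\le1$ without damping. These statements hold with the same constants on the circle, on the sphere and on every closed Riemannian manifold (Theorem \ref{thm:main} and Corollary \ref{cor:main}).
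\item On the sphere the constant $1$ is sharp for finite mixtures that contain the full scale. If $\ell$ is a constant plus a smooth, narrow, axially symmetric bump whose slope exceeds $1$, then for every damping factor some signal has unbounded iterates (Theorem \ref{thm:div}).
\item With the basic filter and slopes at most $1/4$, the matrix iterations converge too. This holds on a periodic one-dimensional grid if $\ell$ is at least one step, and on the spherical grid of \cite{bcc} if $\ell$ is at least five latitude steps (Theorems \ref{thm:1d} and \ref{thm:grid}).
\end{itemize}

We know of no earlier condition on the filter and on the slope of $\ell$ that guarantees the convergence of ALIF for all signals. Our results concern the inner loop, which extracts one component with a fixed length function.

Several ingredients are classical: the energy identity on spacelike surfaces \cite{ch}, the construction of localized functions of the Laplacian from the wave equation \cite{cgt}, and P\'olya's mixtures of triangles \cite{polya}. The counterexample combines the Kallman--Rota inequality \cite{kr} with the known phenomenon that waves lose regularity on timelike surfaces along tangent rays; see \cite{tataru}. We derive the forms of these facts that we need.

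Section \ref{sec:alif} recalls ALIF and constructs the filters. Section \ref{sec:energy} contains the convergence theorem and the counterexample. Section \ref{sec:disc} treats the matrices, and Section \ref{sec:ex} gives two analytical examples. We close with some open questions.

\section{ALIF and its formulation on the sphere}\label{sec:alif}

\subsection{The one-dimensional algorithm}

A filter on $\RR$ is an even, nonnegative, bounded, compactly supported function $k$ with $\int k=1$. Signals and lengths are periodic, so they live on a circle. Given a length function $\ell>0$, the moving average and the sifting iteration are
\begin{equation}\label{eq:alif}
Kg(x)=\int_\RR k(z)\,g(x+\ell(x)z)\,dz,\qquad g_{m+1}=(I-\omega K)g_m,\quad g_0=g .
\end{equation}
The inner loop of ALIF is the case $\omega=1$. For $0<\omega<1$ we call the iteration \emph{damped}. As in \cite{clz,stab}, the function $\ell$ is chosen before the loop and does not depend on $m$.

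The \emph{triangular}, or double average, filter is $k_\triangle(z)=(1-|z|)^+$. Its Fourier transform is
\[
p(\eta)=\frac{2(1-\cos\eta)}{\eta^2},\qquad p(0)=1 .
\]
The zero at $\eta=2\pi$ allows an oscillation of wavelength $\ell$ to survive the sifting.

\subsection{The spherical setting}

\subsubsection{Averages generated by the wave equation}

Let $M$ be a closed Riemannian manifold with volume $d\sigma$, distance $d$ and Laplacian $\Delta\le0$. Put $\Lambda=\sqrt{-\Delta}$ and $S(t)=\sin(t\Lambda)/\Lambda$. For smooth $g$, the smooth function
\begin{equation}\label{eq:U}
U(\cdot,t)=t^2p(t\Lambda)g=2\int_0^tS(t')g\,dt'
\end{equation}
is the solution of
\begin{equation}\label{eq:wave}
U_{tt}-\Delta U=2g,\qquad U(\cdot,0)=U_t(\cdot,0)=0 .
\end{equation}

\begin{definition}[\textbf{Wave filters}]\label{def:wave}
Let $\ell:M\to(0,\infty)$ be Lipschitz. The moving average of the \emph{basic wave filter} is
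\[
W_\ell\, g(x)=\frac{U(x,\ell(x))}{\ell(x)^2}.
\]
A general \emph{wave filter} is given by a probability measure $\nu$ on $(0,1]$ such that $J:=\int\tau^{-2}d\nu(\tau)$ is finite. Its moving average is
\begin{equation}\label{eq:K}
K=\int W_{\tau\ell}\,d\nu(\tau).
\end{equation}
\end{definition}

We always have $J\ge1$, and the basic filter is $\nu=\delta_1$. On a circle, d'Alembert's formula gives
\[
U(x,t)=\int_\RR(t-|x-y|)^+g(y)\,dy .
\]
Thus $W_\ell$ is exactly the ALIF average \eqref{eq:alif} with the triangular filter. The operator \eqref{eq:K} is the ALIF average with $k(z)=\int\tau^{-2}(\tau-|z|)^+d\nu(\tau)$. These are precisely the Lipschitz filters supported in $[-1,1]$ that are convex on $[0,\infty)$: one takes $d\nu=\tau^2dk'(\tau)$, and then $J=|k'(0+)|$.

\subsubsection{The filter on the sphere}

On the unit sphere $\Sp$, the operator $\Lambda$ multiplies spherical harmonics of degree $n$ by $\lambda_n=\sqrt{n(n+1)}$. The next lemma shows that our construction gives a spherical filter in the sense of \cite{bcc}.

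\begin{lemma}\label{lem:kernel}
Let $M=\Sp$ and $0<t<\pi$. Then $S(t)$ has a nonnegative kernel. The kernel of $p(t\Lambda)$ has the form $k_t(d(x,y))$, where $k_t$ is positive on $(0,t)$ and zero on $(t,\pi]$. As a function of $y$, this kernel is square integrable and has integral one.
\end{lemma}

\begin{proof}
Let $\Lambda_0=\sqrt{-\Delta+1/4}$, whose eigenvalues are $n+1/2$, and let $S_0(t)=\sin(t\Lambda_0)/\Lambda_0$. The Legendre polynomials satisfy \cite[\S22.13]{as}
\[
\int_0^t\frac{P_n(\cos r)\sin r}{\sqrt{2\cos r-2\cos t}}\,dr=\frac{\sin((n+1/2)t)}{n+1/2}.
\]
By the Funk--Hecke formula, the kernel of $S_0(t)$ is $(2\pi)^{-1}(2\cos d-2\cos t)^{-1/2}$ for $d<t$, and zero for $d>t$. Duhamel's formula gives
\[
S(t)=S_0(t)+\frac14\int_0^tS_0(t-t')S(t')\,dt' .
\]
Iterating this Volterra equation, we write $S(t)$ as a convergent series with first term $S_0(t)$. Every term has a nonnegative, rotation invariant kernel that vanishes for $d>t$. The sign and the support of $k_t$ now follow from \eqref{eq:U}. Its integral is $p(0)=1$, and it is square integrable because $\sum_n(2n+1)p(t\lambda_n)^2<\infty$.
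\end{proof}

For $0<\ell<\pi$ we therefore have
\begin{equation}\label{eq:sph}
W_\ell\, g(x)=\int_{\Sp}k_{\ell(x)}(d(x,y))\,g(y)\,d\sigma(y).
\end{equation}
This is a weighted mean over the cap of radius $\ell(x)$, and it is a Hilbert--Schmidt operator whatever the slope of $\ell$. The filter is unbounded at its centre, like its planar counterpart $(\pi t^2)^{-1}\operatorname{arccosh}(t/r)$.

\section{Energy analysis and convergence of the algorithm}\label{sec:energy}

\subsection{A criterion for convergence}

The energy identity will control only a derivative of $Kg$, so it will not show directly that sifting is a contraction. We use instead the equivalent squared norm $\|g\|^2+a\|Kg\|^2$. The projection $\Pi$ in the next lemma is needed only for the spherical grid.

\begin{lemma}\label{lem:crit}
Let $K$ be a bounded operator on a real Hilbert space $H$, and let $D$ be a seminorm on $\ran K$ such that
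\begin{equation}\label{eq:E}
\ip{Kg,g}\ge\tfrac14D(Kg)^2\qquad\text{for all }g\in H .
\end{equation}
Let $\Pi$ be the orthogonal projection onto a closed subspace $V$, and put $B=\Pi K|_V$ and $T=I-\omega B$. Assume one of the following.
\begin{enumerate}
\item[(i)] We have $\omega=1$, and there are $\alpha,\beta>0$ with $\sqrt2\,\alpha+\beta<1$ such that
\[
\|f-K\Pi f\|\le\alpha D(f)+\beta\|f\|\qquad\text{for all }f\in\ran K .
\]
In this case put $a=1+\beta/(\sqrt2\,\alpha)$.
\item[(ii)] We have $V=H$, and there are $a,\delta>0$ such that $0<\omega<\delta/(1+a\|K\|^2)$ and
\[
\tfrac12D(f)^2+2a\ip{Kf,f}\ge\delta\|f\|^2\qquad\text{for all }f\in\ran K .
\]
\end{enumerate}
Then $\|T^m\|^2\le1+a\|K\|^2$ for all $m$. For every $g\in V$ we have $\sum_m\|KT^mg\|^2\le C\|g\|^2$, and $T^mg$ converges to the orthogonal projection of $g$ onto $\ker B$. The constant $C$ depends only on $\|K\|$ and on the constants in the hypothesis.
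\end{lemma}

\begin{proof}
Put $\mathcal N(g)=\|g\|^2+a\|Kg\|^2$. Let $g\in V$ and $f=Kg$. By \eqref{eq:E},
\[
\|Tg\|^2\le\|g\|^2-\tfrac\omega2D(f)^2+\omega^2\|f\|^2,\qquad\text{and}\qquad KTg=f-\omega K\Pi f .
\]
In case (i) let $q=\sqrt2\,\alpha+\beta=\sqrt2\,\alpha a$. The Cauchy--Schwarz inequality gives
\[
a\|KTg\|^2\le aq\Big(\frac{\alpha}{\sqrt2}D(f)^2+\beta\|f\|^2\Big)=q^2\Big(\tfrac12D(f)^2+(a-1)\|f\|^2\Big),
\]
and so
\[
\mathcal N(Tg)-\mathcal N(g)\le-(1-q^2)\Big(\tfrac12D(f)^2+(a-1)\|f\|^2\Big).
\]
In case (ii) we expand $\|f-\omega Kf\|^2$ and get
\[
\mathcal N(Tg)-\mathcal N(g)\le-\omega\Big(\tfrac12D(f)^2+2a\ip{Kf,f}\Big)+\omega^2(1+a\|K\|^2)\|f\|^2 .
\]
In both cases $\mathcal N(Tg)\le\mathcal N(g)-\ve\|Kg\|^2$ with $\ve>0$ independent of $g$. Iteration proves the two bounds.

In particular $T^mBg=BT^mg\to0$. Since the powers of $T$ are bounded, $T^m\to0$ strongly on $\overline{\ran B}$. On $\ker B$ we have $T=I$. Finally, $B+B^*\ge0$ by \eqref{eq:E}, so $\ip{Bg,g}=0$ implies $Bg=-B^*g$. Hence $\ker B=\ker B^*$, and $V$ is the orthogonal sum of $\ker B$ and $\overline{\ran B}$.
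\end{proof}

\subsection{Energy estimates for the moving average}

From now on $\|\cdot\|$ is the norm of $L^2(M,d\sigma)$. We use the weighted inner product and the seminorm
\[
\ip{f,g}_\ell=\int_Mfg\,\ell^2d\sigma,\qquad \|f\|_\ell=\|\ell f\|,\qquad D_\ell(f)=\|\nabla(\ell^2f)\| .
\]
If $|\nabla\ell|\le\gamma$ almost everywhere, then
\begin{equation}\label{eq:grad}
\|\ell^2\nabla f\|\le D_\ell(f)+2\gamma\|f\|_\ell .
\end{equation}
For $0<\gamma\le1$ put
\[
\kappa(\gamma)=\Big(\frac{\arcsin\gamma}{\gamma}\Big)^2\le\frac{\pi^2}4,\qquad c(\gamma)=\frac{2(\arcsin\gamma-\gamma)}{\gamma^3}.
\]

\begin{lemma}\label{lem:energy}
Let $\ell>0$ be Lipschitz with $|\nabla\ell|\le\gamma\le1$. Then $W=W_\ell$ extends to a bounded operator from $L^2(M)$ to $H^1(M)$. For all real $g\in L^2$ and $f\in H^1$,
\begin{align}
\ip{Wg,g}_\ell&\ge\tfrac14D_\ell(Wg)^2,\label{eq:a}\\
\|Wg\|_\ell&\le\kappa(\gamma)\|g\|_\ell,\label{eq:b}\\
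\|f-Wf\|_\ell&\le c(\gamma)\|\ell^2\nabla f\|,\label{eq:c}\\
\ip{Wf,f}_\ell+D_\ell(f)^2&\ge\tfrac29\|f\|_\ell^2.\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
It suffices to prove the four inequalities for a smooth function $f=g$ with $\|g\|_\ell=1$. Indeed, \eqref{eq:a} and \eqref{eq:b} then give the extension, and the general case follows by density. Let $U$ solve \eqref{eq:wave}.

For a function $F(x,t)$ and $0\le\tau\le1$ write
\[
[F]_\tau=\int_MF(x,\tau\ell(x))\,d\sigma(x),\qquad |F|_\tau=[\,|F|^2\,]_\tau^{1/2}.
\]
Inside these brackets, $\nabla$ and $\dv$ are taken at fixed $t$. Let $F(x,t)$ be a function and $X(x,t)$ a vector field on $M$, each of them smooth, or smooth times $\ell$. The divergence of the Lipschitz field $\ell(x)X(x,\tau\ell(x))$ is $\nabla\ell\cdot X+\ell\dv X+\tau\ell\,\nabla\ell\cdot X_t$, and it has integral zero. Therefore
\begin{equation}\label{eq:flux}
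\frac d{d\tau}\,[F+\tau\nabla\ell\cdot X]_\tau=[\,\ell\,(F_t-\dv X)\,]_\tau .
\end{equation}
We also use the quadratic form $Q_\tau(u,X)=u^2+|X|^2+2\tau u\,\nabla\ell\cdot X$. Completing the square in two ways gives
\begin{equation}\label{eq:Q}
Q_\tau(u,X)=|X+\tau u\nabla\ell|^2+(1-\tau^2|\nabla\ell|^2)u^2\ \ge\ (u+\tau\nabla\ell\cdot X)^2+(1-\tau^2\gamma^2)|X|^2 .
\end{equation}
Let $s(\tau)=\arcsin(\gamma\tau)/\gamma$, so that $s'=(1-\gamma^2\tau^2)^{-1/2}$. By \eqref{eq:Q}, both $|u|$ and $|X|$ are at most $s'(\tau)\,Q_\tau(u,X)^{1/2}$ for $\tau<1$.

\emph{Proof of \eqref{eq:a}.} Apply \eqref{eq:flux} with $F=U_t^2+|\nabla U|^2-4gU$ and $X=2U_t\nabla U$. The right side vanishes by \eqref{eq:wave}. With $e(\tau)=[gU]_\tau$ we obtain the energy identity
\begin{equation}\label{eq:energy}
4e(\tau)=[Q_\tau(U_t,\nabla U)]_\tau .
\end{equation}
Now $e(1)=\ip{Wg,g}_\ell$, and the gradient of $\ell^2Wg=U(x,\ell(x))$ is $\nabla U+U_t\nabla\ell$. So \eqref{eq:a} follows from the first expression in \eqref{eq:Q}.

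\emph{Proof of \eqref{eq:b}.} We have $e'=[\ell gU_t]_\tau\le|U_t|_\tau\le2s'\sqrt e$ and $e(0)=0$. Hence $\sqrt e\le s$, and \eqref{eq:energy} gives
\begin{equation}\label{eq:Ubound}
|U_t|_\tau\le(s^2)',\qquad|\nabla U|_\tau\le(s^2)' .
\end{equation}
Since $\ell\,Wg=\int_0^1U_t(x,\tau\ell)\,d\tau$, it follows that $\|Wg\|_\ell\le s(1)^2=\kappa(\gamma)$.

\emph{Proof of \eqref{eq:c}.} Let $P=U_t-2tg$. Then $P_t=\Delta U$ and $\nabla U_t=\nabla P+2t\nabla g$. For $F=P^2+|\nabla U|^2$ and $X=2P\nabla U$ this gives $F_t-\dv X=4t\nabla g\cdot\nabla U$. Put $R(\tau)=[Q_\tau(P,\nabla U)]_\tau$ and $G=\|\ell^2\nabla g\|$. By \eqref{eq:flux},
\[
R'=4\tau[\ell^2\nabla g\cdot\nabla U]_\tau\le4G\tau s'\sqrt R,\qquad R(0)=0 .
\]
Integration gives $\sqrt R\le2G\gamma^{-2}(1-1/s')$. Since $\ell(Wg-g)=\int_0^1P(x,\tau\ell)\,d\tau$, we conclude that
\[
\|Wg-g\|_\ell\le\int_0^1s'\sqrt R\,d\tau\le2G\gamma^{-2}(s(1)-1)=c(\gamma)G .
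\]

\emph{Proof of \eqref{eq:d}.} We may take $\gamma=1$, so that $s=\arcsin\tau$. Define
\[
A(\tau)=[\ell g\,(U_t+\tau\nabla\ell\cdot\nabla U)]_\tau,\qquad b_1(\tau)=[\ell g\,\nabla\ell\cdot\nabla U]_\tau,\qquad b_2(\tau)=[\nabla(\ell^2g)\cdot\nabla U]_\tau .
\]
Then $e'=A-\tau b_1$. Formula \eqref{eq:flux} with $F=\ell gU_t$ and $X=\ell g\nabla U$ gives $A'=2+b_1-b_2$. Integrating the derivative of $e+(2-\tau)A$, we find
\[
e(1)+A(1)=3+\int_0^1\big(2(1-\tau)b_1-(2-\tau)b_2\big)\,d\tau .
\]
By \eqref{eq:Ubound}, $|b_1|\le(s^2)'$ and $|b_2|\le D_\ell(g)(s^2)'$. Moreover
\[
\int_0^1(1-\tau)(s^2)'\,d\tau=\frac{\pi^2}4-2<\frac12,\qquad\int_0^1(2-\tau)(s^2)'\,d\tau=\frac{\pi^2}2-2<3 .
\]
Also $A(1)\le2\sqrt{e(1)}$, by \eqref{eq:Q} and \eqref{eq:energy}. Thus $e(1)+2\sqrt{e(1)}+3D_\ell(g)\ge2$. With $y=e(1)+D_\ell(g)^2$, the Cauchy--Schwarz inequality gives $y+\sqrt{13y}\ge2$. This forces $y\ge2/9$, because $2/9+\sqrt{26}/3<2$.
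\end{proof}

Identity \eqref{eq:energy} gives the moving average a physical meaning. The quantity $2\ip{W_\ell g,g}_\ell$ is the work done by the load $2g$ when it acts at each point $x$ for the time $\ell(x)$. This work equals the energy that crosses the surface $t=\ell(x)$.

\subsection{Convergence for Lipschitz lengths}

\begin{theorem}\label{thm:main}
Let $M$ be a closed Riemannian manifold, and let $\ell>0$ be Lipschitz with $|\nabla\ell|\le\gamma$, where $0<\gamma\le1$. Let $K$ be the moving average \eqref{eq:K} of a wave filter $\nu$. Assume that either
\begin{enumerate}
\item[(A)] $\omega=1$ and $\displaystyle(\sqrt{2J}+2\gamma)\int\tau\,c(\gamma\tau)\,d\nu(\tau)<1$, or
\item[(B)] $0<\omega\le1/(25J)$.
\end{enumerate}
Then, for every $g\in L^2(M)$, the iterates $g_m=(I-\omega K)^mg$ converge in $L^2$. Their limit is the orthogonal projection of $g$ onto $\ker K$ with respect to $\ip{\cdot,\cdot}_\ell$. Moreover
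\[
\sup_m\|g_m\|_\ell\le4\|g\|_\ell,\qquad\sum_{m\ge0}\|g_{m+1}-g_m\|_\ell^2\le C\|g\|_\ell^2,
\]
where $C$ depends only on $\nu$, $\gamma$ and $\omega$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:energy} to the length $\tau\ell$, whose slope is at most $\gamma\tau$. Since $\|f\|_{\tau\ell}=\tau\|f\|_\ell$ and $D_{\tau\ell}=\tau^2D_\ell$, the four inequalities become
\begin{align*}
\ip{W_{\tau\ell}g,g}_\ell&\ge\tfrac14\tau^2D_\ell(W_{\tau\ell}g)^2,&\|W_{\tau\ell}\|_\ell&\le\pi^2/4,\\
\|f-W_{\tau\ell}f\|_\ell&\le\tau c(\gamma\tau)\|\ell^2\nabla f\|,&\ip{W_{\tau\ell}f,f}_\ell+\tau^2D_\ell(f)^2&\ge\tfrac29\|f\|_\ell^2 .
\end{align*}
We integrate them against $\nu$. The second gives $\|K\|_\ell\le\pi^2/4$. The first gives $Kg\in H^1$ and
\[
D_\ell(Kg)^2\le\Big(\int D_\ell(W_{\tau\ell}g)\,d\nu\Big)^2\le J\int\tau^2D_\ell(W_{\tau\ell}g)^2d\nu\le4J\ip{Kg,g}_\ell .
\]
So \eqref{eq:E} holds with $D=D_\ell/\sqrt J$. We now use Lemma \ref{lem:crit} with $\Pi=I$.

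In case (A), put $\bar c=\int\tau c(\gamma\tau)\,d\nu$. The third inequality and \eqref{eq:grad} give hypothesis (i) with $\alpha=\bar c\sqrt J$ and $\beta=2\gamma\bar c$. Here $a\le1+\sqrt2$.

In case (B), the fourth inequality gives $\ip{Kf,f}_\ell+D_\ell(f)^2\ge\frac29\|f\|_\ell^2$. This is the inequality in (ii) with $a=1/(4J)$ and $\delta=1/(9J)$. The condition on $\omega$ holds because $9(1+\pi^4/64)<25$.

In both cases $1+a\|K\|_\ell^2\le1+(1+\sqrt2)\pi^4/16<16$.
\end{proof}

\begin{corollary}\label{cor:main}
On any closed manifold, the undamped iteration $(\omega=1)$ converges for every $L^2$ signal in each of the following cases.
\begin{enumerate}
\item[(1)] The filter is the basic one and $|\nabla\ell|\le1/2$. This includes ALIF with the triangular filter on the circle.
\item[(2)] The filter is $\nu_*=\frac{99}{100}\delta_{1/2}+\frac1{100}\delta_1$ and $|\nabla\ell|\le1$.
\end{enumerate}
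\end{corollary}

\begin{proof}
We have $c(1/2)=8\pi/3-8<0.378$ and $c(1)=\pi-2<1.142$. In the first case the quantity in (A) is less than $(\sqrt2+1)\cdot0.378<0.92$. In the second case $J=3.97$, and it is less than $4.82\cdot0.199<0.96$.
\end{proof}

The multiplier of $\nu_*$ vanishes at $\eta=4\pi$, so this filter too has a frequency that survives the sifting. In all cases of Theorem \ref{thm:main}, an increment of size at most $\ve\|g\|_\ell$ occurs within $O(\ve^{-2})$ steps, uniformly in $M$ and $\ell$.

\subsection{Counterexample beyond slope one}

The bound $|\nabla\ell|\le1$ says that the surface $t=\ell(x)$ is nowhere timelike. We now show that, on the sphere, this restriction belongs to the algorithm and not only to our proof.

\begin{theorem}\label{thm:div}
Let $\nu=\sum_{k=1}^r\nu_k\delta_{\tau_k}$ be a wave filter with $\nu_k>0$ and $0<\tau_1<\dots<\tau_r=1$. Let $\ell:\Sp\to(0,\pi)$ be smooth and axially symmetric about a point $z$. Assume that $\ell$ equals a constant $\ell_0$ outside a closed cap $\Omega$, centred at $z$, of diameter less than $\tau_1\min\ell$. If $\max|\nabla\ell|>1$, then for every $\omega>0$ there is a real $g\in L^2(\Sp)$ such that
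\[
\sup_m\|(I-\omega K)^mg\|=\infty .
\]
\end{theorem}

Such lengths exist with any prescribed maximal slope: take $\ell(x)=\ell_0+\ve b(d(x,z)/\ve)$, with $b$ an even smooth bump and $\ve$ small.

\begin{proof}
Suppose that the conclusion fails. By the uniform boundedness principle, the powers of $T=I-\omega K$ are bounded by some $C_0$ on $L^2$, which we now take to be complex. Then $e^{-tK}=e^{-t/\omega}e^{tT/\omega}$ has norm at most $C_0$ for $t\ge0$. Taylor's formula gives $t\|Kg\|\le(1+C_0)\|g\|+\frac12C_0t^2\|K^2g\|$. Optimizing in $t$ yields the Kallman--Rota inequality
\begin{equation}\label{eq:KR}
\|Kg\|^2\le C\|g\|\,\|K^2g\|\qquad\text{for all }g\in L^2 .
\end{equation}
We contradict it with signals that are amplified by the first application of $K$ but not again by the second.

\emph{Step 1: signals supported in $\Omega$.} We claim that
\begin{equation}\label{eq:local}
\|Kf\|\le C\|f\|_{H^{-2}}\qquad\text{for smooth $f$ supported in }\Omega .
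\end{equation}
For $\tau=\tau_k$, formula \eqref{eq:U} gives
\[
(\tau\ell(x))^2\,W_{\tau\ell}f(x)=(\tau\ell_0)^2p(\tau\ell_0\Lambda)f(x)+2\int_{\tau\ell_0}^{\tau\ell(x)}S(t)f(x)\,dt .
\]
The first term satisfies the bound because $p(\eta)\le C(1+\eta^2)^{-1}$. The second vanishes for $x\notin\Omega$. For $x,y\in\Omega$ it involves the kernel of $S(t)$ only on a compact subset of $\{d(x,y)<t<\pi\}$. The wave kernel is smooth except where $x$ and $y$ are joined by a geodesic of length $t$ (see \cite{sogge}), so it is smooth on this set. This proves \eqref{eq:local}.

\emph{Step 2: a great circle.} Choose $x_*$ with $|\nabla\ell(x_*)|>1$, and a unit tangent vector $\mathbf e$ at $x_*$ with $\mathbf e\cdot\nabla\ell=1$. This vector is not parallel to $\nabla\ell$. Hence the great circle $E$ that it determines does not pass through $z$, and is nowhere tangent to a great circle through $z$. Let $\mathbf e$ also denote the unit tangent field of $E$. Since $\nabla\ell$ is tangent to the great circles through $z$,
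\begin{equation}\label{eq:nonzero}
\mathbf e+s\nabla\ell\ne0\quad\text{on }E,\qquad\text{for every }s\in\RR .
\end{equation}
Use longitude $\theta$ and latitude $\vf$ such that $E$ is the equator, $\mathbf e=\partial_\theta$ on $E$, and $\theta(x_*)=0$. Let $\|\cdot\|_E$ be the norm of $L^2(E,d\theta/2\pi)$. Put $\zeta=e^{\ii\theta}\cos\vf$ and $Y_n=\zeta^n/\|\zeta^n\|$. The function $Y_n$ is a spherical harmonic of degree $n$. It is exponentially small away from $E$, and $|Y_n|^2d\sigma$ converges weakly to $d\theta/2\pi$ on $E$.

\emph{Step 3: oscillating signals.} Let $\psi$ be smooth and real with $\mathbf e+\nabla\psi\ne0$ on $E$, and let $b_n\to b$ in $C^\infty(\Sp)$. We claim that
\begin{equation}\label{eq:osc}
\limsup_{n\to\infty}n^2\|b_ne^{\ii n\psi}Y_n\|_{H^{-2}}\le C_\psi\|b\|_E .
\end{equation}
Near $E$, the function $Z_n=e^{\ii n\psi}Y_n$ is a multiple of $e^{n\Phi}$, where $\Phi=\log\zeta+\ii\psi$ has a single-valued gradient. The bilinear square $w=\nabla\Phi\cdot\nabla\Phi$ equals $-|\mathbf e+\nabla\psi|^2$ on $E$, so it does not vanish near $E$. At the price of an exponentially small error, we may cut $b_n$ off to this neighbourhood. For smooth $a$ supported there,
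\[
n^{-2}\Delta(aZ_n)=\big(wa+n^{-1}(2\nabla\Phi\cdot\nabla a+a\Delta\Phi)+n^{-2}\Delta a\big)Z_n .
\]
Taking $a=b_n/w$, we get
\[
\|b_nZ_n\|_{H^{-2}}\le n^{-2}\|w^{-1}b_nY_n\|+n^{-1}\|\tilde b_nZ_n\|_{H^{-2}},
\]
where $\tilde b_n$ is bounded in $C^\infty$ and supported in $\supp b_n$. Two more applications of this inequality show that the last term is $O(n^{-3})$. This proves \eqref{eq:osc}.

\emph{Step 4: the test signals.} Let $\Sigma=\{0,\pm\tau_1,\dots,\pm\tau_r\}$. Then
\[
\int p(\tau\eta)\,d\nu(\tau)=\eta^{-2}\sum_{s\in\Sigma}\mu_se^{\ii s\eta},\qquad\mu_0=2J,\quad\mu_{\pm\tau_k}=-\nu_k/\tau_k^2 ,
\]
and no $\mu_s$ is zero. Fix a polynomial $F$ and put $u_n=F(\zeta)Y_n$. Each $\zeta^jY_n$ is a spherical harmonic of degree $n+j$, and $\lambda_{n+j}-n\to j+1/2$. Therefore
\begin{equation}\label{eq:Ku}
n^2Ku_n=\sum_{s\in\Sigma}b_{n,s}\,e^{\ii ns\ell}\,Y_n,\qquad b_{n,s}\to\mu_s\ell^{-2}e^{\ii s\ell/2}F(\zeta e^{\ii s\ell})\quad\text{in }C^\infty(\Sp).
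\end{equation}
Write $\|F\|_E=\|F(e^{\ii\theta})\|_E$, which is the limit of $\|u_n\|$. Define
\[
X(F)=\sum_{s\in\Sigma}\big\|F(e^{\ii(\theta+s\ell)})\big\|_E,\qquad X^*(F)=\max_{t\in\RR}X\big(F(e^{\ii t}\,\cdot\,)\big).
\]
All constants below are independent of $F$.

\emph{Step 5: lower bound for $Ku_n$.} Take a smooth function $0\le\chi\le1$, supported in $\{|\partial_\theta\ell|>1/4\}$ and equal to $1$ on $\{|\partial_\theta\ell|\ge1/2\}$. Expand $\int\chi|n^2Ku_n|^2d\sigma$ by means of \eqref{eq:Ku}. Since $|Y_n|$ does not depend on $\theta$, integration by parts in $\theta$ shows that the terms with $s\ne s'$ tend to zero. Hence
\[
\liminf_{n\to\infty}n^4\|Ku_n\|^2\ge C^{-1}\sum_{s\in\Sigma}\int_E\chi\,\big|F(e^{\ii(\theta+s\ell)})\big|^2d\theta .
\]
The compact set $E\cap\{|\partial_\theta\ell|\le1/2\}$ is covered by finitely many arcs on which every map $\theta\mapsto\theta+s\ell$, $s\in\Sigma$, has derivative at least $1/4$. Changing variables on these arcs bounds the same integrals, with $1-\chi$ in place of $\chi$, by $C\|F\|_E^2$. Thus
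\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}n^4\|Ku_n\|^2\ge C^{-1}X(F)^2-C\|F\|_E^2 .
\end{equation}

\emph{Step 6: upper bound for $K^2u_n$.} Let $K_0$ be the moving average with the constant length $\ell_0$, and write
\[
K^2u_n=K(K-K_0)u_n+KK_0u_n .
\]
The function $n^2(K-K_0)u_n$ is supported in $\Omega$. By \eqref{eq:Ku}, used for $\ell$ and for $\ell_0$, it is a finite sum of terms $b_ne^{\ii n\psi}Y_n$ with $\psi=s\ell$ or $\psi=s\ell_0$. Their limiting amplitudes satisfy $\|b\|_E\le CX(F)$. So \eqref{eq:local}, \eqref{eq:nonzero} and \eqref{eq:osc} give
\[
\limsup_{n\to\infty}n^4\|K(K-K_0)u_n\|\le CX(F).
\]
Next, $n^2K_0u_n=\sum_se^{\ii ns\ell_0}F_{n,s}(\zeta)Y_n$. Here the $F_{n,s}$ are polynomials of bounded degree that converge to $\mu_s\ell_0^{-2}e^{\ii s\ell_0/2}F(e^{\ii s\ell_0}\zeta)$. Applying \eqref{eq:Ku} to each of them gives $\limsup n^4\|KK_0u_n\|\le CX^*(F)$. Altogether,
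\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}n^4\|K^2u_n\|\le CX^*(F).
\end{equation}

\emph{Step 7: the contradiction.} From \eqref{eq:KR}, \eqref{eq:lower} and \eqref{eq:upper} we obtain
\[
X(F)^2\le C\|F\|_E^2+C\|F\|_EX^*(F).
\]
The right side does not change when the argument of $F$ is rotated, so it also bounds $X^*(F)^2$. Consequently $X^*(F)\le C\|F\|_E$ for every polynomial $F$.

Now take $F(\zeta)=\sum_{j=0}^{P-1}e^{\ii j\ell(x_*)}\zeta^j$, so that $\|F\|_E=P^{1/2}$. Because $\partial_\theta\ell(x_*)=1$, we have $\theta-\ell+\ell(x_*)=O(\theta^2)$ on $E$. Hence $|F(e^{\ii(\theta-\ell)})|\ge P/2$ for $|\theta|\le C^{-1}P^{-1/2}$. The term $s=-1$ then gives $X(F)\ge C^{-1}P^{3/4}$, which is a contradiction for large $P$.
\end{proof}

Together with Theorem \ref{thm:main} and Corollary \ref{cor:main}, this gives an exact threshold.

\begin{corollary}\label{cor:sharp}
On $\Sp$, take either the filter $\nu_*$ with $\omega=1$, or the basic filter with $0<\omega\le1/25$. Let $\gamma>0$. The iteration converges for all $L^2$ signals and all lengths $0<\ell<\pi$ with $|\nabla\ell|\le\gamma$ if and only if $\gamma\le1$.
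\end{corollary}

\section{Convergence in the discrete setting}\label{sec:disc}

A spectral symbol describes all eigenvalues of a sequence of matrices except a vanishing fraction, but one exceptional eigenvalue is enough to prevent convergence. The results of this section control every eigenvalue, for every admissible grid size.

\subsection{Discrete ALIF on the circle}

Signals and lengths are now $N$-periodic sequences, and lengths are measured in grid steps. The Discrete ALIF matrix of the triangular filter, normalized to be stochastic as in \cite{stab}, is
\begin{equation}\label{eq:dK}
(Kg)_i=\frac1{r_i}\sum_{j\in\ZZ}(\ell_i-|j|)^+g_{i+j},\qquad r_i=r(\ell_i),\quad r(t)=\sum_{j\in\ZZ}(t-|j|)^+ .
\end{equation}

\begin{theorem}\label{thm:1d}
Suppose that the real numbers $\ell_i$ satisfy $\ell_i\ge1$ and $|\ell_{i+1}-\ell_i|\le1/4$ for all $i$. Then $(I-K)^m$ converges to the projection onto $\ker K$ that is orthogonal for $\ip{f,g}_r=\sum_{i=1}^Nr_if_ig_i$. In particular, every nonzero eigenvalue $\lambda$ of $K$ satisfies $|1-\lambda|<1$.
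\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:crit}(i) with $\Pi=I$ and $D(f)^2=\sum_{i=1}^N(r_{i+1}f_{i+1}-r_if_i)^2$. Let $\ell(x)$ be the piecewise linear interpolant of the lengths on the circle $\RR/N\ZZ$.

Let $g^\ve$ be a mollification of $\sum_jg_j\delta_j$. As $\ve\to0$, the functions $v^\ve=\ell^2W_\ell g^\ve$ converge uniformly to $v(x)=\sum_j(\ell(x)-|x-j|)^+g_j$, and $v(i)=r_i(Kg)_i$. By \eqref{eq:a},
\[
\int_0^Ng^\ve v^\ve\,dx\ge\frac14\int_0^N|(v^\ve)'|^2dx\ge\frac14\sum_{i=1}^N\big(v^\ve(i+1)-v^\ve(i)\big)^2 .
\]
In the limit this is \eqref{eq:E}.

It remains to estimate $f-Kf$. For $y\in\ZZ+\frac12$ put
\[
u_y=f_{y+1/2}-f_{y-1/2},\qquad w_{iy}=\tfrac12\big((\ell_i-|y-i|)^+\big)^2 .
\]
We use repeatedly that the midpoint rule underestimates the integral of a convex function. Writing $f_{i+j}-f_i$ as a signed sum of the $u_y$, we get
\[
r_i|(Kf-f)_i|\le\sum_y|u_y|\sum_{j>|y-i|}(\ell_i-j)^+\le\sum_yw_{iy}|u_y|,\qquad\sum_yw_{iy}\le\frac{\ell_i^3}3 .
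\]
The function $r$ is the piecewise linear interpolant of $t^2$ at the integers, so $r_i\ge\ell_i^2$. The Cauchy--Schwarz inequality now gives
\[
r_i(Kf-f)_i^2\le\frac{\ell_i}3\sum_yw_{iy}u_y^2 .
\]
Fix $y$, and put $L=\ell(y)$ and $t=|y-i|$. Then $\ell_iw_{iy}\le\frac12(L+t/4)\big((L-3t/4)^+\big)^2$, which is a convex function of $t\ge0$. Thus
\[
\sum_{i\in\ZZ}\ell_iw_{iy}\le\int_0^{4L/3}(L+t/4)(L-3t/4)^2dt=\frac{13}{27}L^4 .
\]
Summing over one period, we obtain $\|f-Kf\|_r^2\le\frac{13}{81}\sum_y\ell(y)^4u_y^2$.

For $y=i+\frac12$ we have $\ell(y)^2\le\ell_i\ell_{i+1}+\frac1{64}\le\frac{65}{64}\sqrt{r_ir_{i+1}}$, and
\[
\sqrt{r_ir_{i+1}}\,u_y=(r_{i+1}f_{i+1}-r_if_i)-(\sqrt{r_{i+1}}-\sqrt{r_i})(\sqrt{r_i}\,f_i+\sqrt{r_{i+1}}\,f_{i+1}).
\]
On each interval $(j,j+1)$ with $j\ge1$ we have $(\sqrt r)'\le(2j+1)/(2j)\le3/2$. Hence $|\sqrt{r_{i+1}}-\sqrt{r_i}|\le3/8$, and
\[
\|f-Kf\|_r\le\frac{65}{64}\cdot\frac{\sqrt{13}}9\Big(D(f)+\frac34\|f\|_r\Big)\le0.41\Big(D(f)+\frac34\|f\|_r\Big).
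\]
Since $0.41(\sqrt2+3/4)<1$, Lemma \ref{lem:crit} applies.
\end{proof}

\subsection{The latitude--longitude grid}

As in \cite{bcc}, let $h=\pi/N$ and divide $\Sp$ into $N^2$ cells of width $2h$ in longitude and $h$ in latitude. For two cells $\Gamma,\Gamma'$ define
\begin{equation}\label{eq:B}
B_{\Gamma,\Gamma'}=\Big(\int_\Gamma\ell^2d\sigma\Big)^{-1}\int_\Gamma\int_{\Gamma'}k_{\ell(x)}(d(x,y))\,\ell(x)^2\,d\sigma(y)\,d\sigma(x).
\end{equation}
By Lemma \ref{lem:kernel}, this matrix is stochastic. For constant $\ell$ it is the moving average matrix of \cite{bcc}, with the basic wave filter in place of the cone.

\begin{theorem}\label{thm:grid}
If $5h\le\ell<\pi$ and $|\nabla\ell|\le1/4$, then $(I-B)^m$ converges to the projection onto $\ker B$ that is orthogonal for the weights $\int_\Gamma\ell^2d\sigma$.
\end{theorem}

\begin{proof}
Let $V$ be the space of functions that are constant on each cell, and let $\Pi$ be the projection onto $V$ that is orthogonal for $\ip{\cdot,\cdot}_\ell$. By \eqref{eq:sph}, $B$ is the matrix of $\Pi W_\ell|_V$.

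We use the following inequality of Payne and Weinberger \cite{pw}. If $w$ is a nonnegative concave weight on an interval of length $L$, then
\[
\min_{t\in\RR}\int(f-t)^2w\le(L/\pi)^2\int(f')^2w .
\]
On a cell, $d\sigma$ is the product of $d\theta$ and $\cos\vf\,d\vf$. Applying the inequality in each variable gives, for every cell including the polar ones,
\[
\min_{t\in\RR}\int_\Gamma(f-t)^2d\sigma\le\Big(\frac{2h}\pi\Big)^2\int_\Gamma(f_\theta^2+f_\vf^2)\,d\sigma\le\Big(\frac{2h}\pi\Big)^2\int_\Gamma|\nabla f|^2d\sigma .
\]
A cell has diameter at most $3h$, so $\max_\Gamma\ell\le\min_\Gamma\ell+3h/4\le1.15\min_\Gamma\ell$. It follows that
\[
\|f-\Pi f\|_\ell\le\frac{2\cdot1.15}{5\pi}\|\ell^2\nabla f\|\le0.147\,\|\ell^2\nabla f\|\qquad\text{for }f\in H^1 .
\]
We have $c(1/4)<0.344$ and $\kappa(1/4)<1.022$. By \eqref{eq:b}, \eqref{eq:c} and \eqref{eq:grad},
\[
\|f-W_\ell\Pi f\|_\ell\le\|f-W_\ell f\|_\ell+1.022\,\|f-\Pi f\|_\ell\le\tfrac12\|\ell^2\nabla f\|\le\tfrac12D_\ell(f)+\tfrac14\|f\|_\ell .
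\]
Since $\sqrt2/2+1/4<1$ and \eqref{eq:a} holds, Lemma \ref{lem:crit}(i) applies.
\end{proof}

With this filter, then, spherical sifting converges without multiplication by the transpose, and the radius is free to vary over the sphere.

\section{Analytical examples}\label{sec:ex}

\subsection{Extraction of a chirp on the sphere}

In practice the inner loop is stopped after finitely many steps. The uniform bound of Theorem \ref{thm:main} yields an error estimate for the stopped loop, in the spirit of the one-dimensional analysis in \cite{cw}.

\begin{proposition}
Let $L>0$, $A_0,\dots,A_r$ and $\Phi_0,\dots,\Phi_r$ be smooth real functions on $\Sp$. Assume that $L|\nabla\Phi_0|=2\pi$ on $\supp A_0$, and that $L|\nabla\Phi_j|<2\pi$ on $\supp A_j$ for $j\ge1$. Put $u_j=A_j\cos(\Phi_j/\ve)$ and $\ell=\ve L$. There are $C$ and $\rho<1$ such that, for all small $\ve>0$ and all $m\ge0$,
\[
\Big\|(I-W_\ell)^m\sum_{j=0}^ru_j-u_0\Big\|\le C(m\ve+\rho^m).
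\]
Hence $O(\log(1/\ve))$ steps recover $u_0$ with error $O(\ve\log(1/\ve))$.
\end{proposition}

\begin{proof}
Let $u=Ae^{\ii\Phi_j/\ve}$ with $A$ smooth, and let $U$ solve \eqref{eq:wave} with $g=u$. The smooth function $w(x,s)=s^2p(s|\nabla\Phi_j(x)|)$ solves $w_{ss}+|\nabla\Phi_j|^2w=2$ with zero initial data. So $Z=\ve^2w(x,t/\ve)u$ satisfies
\[
Z_{tt}-\Delta Z=2u+O(\ve\|A\|_{C^2})\qquad\text{uniformly for }0\le t\le\ve\max L .
\]
By Lemma \ref{lem:kernel}, $S(t)$ has norm $t$ on $L^\infty$. Duhamel's formula therefore gives $|U-Z|\le Ct^2\ve\|A\|_{C^2}$. Setting $t=\ve L(x)$, we find
\[
(I-W_\ell)u=\chi_ju+O(\ve\|A\|_{C^2}),\qquad\chi_j=1-p(L|\nabla\Phi_j|).
\]
We have $\chi_0=1$ on $\supp A_0$, and $0\le\chi_j\le\rho<1$ on $\supp A_j$ for $j\ge1$. Thus the amplitudes $A=\chi_j^kA_j$ are bounded in $C^2$, uniformly in $k$. For small $\ve$, Theorem \ref{thm:main} bounds the powers of $I-W_\ell$ on $L^2$ by $4\max L/\min L$. Telescoping gives
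\[
\big\|(I-W_\ell)^m(A_je^{\ii\Phi_j/\ve})-\chi_j^mA_je^{\ii\Phi_j/\ve}\big\|\le Cm\ve .
\]
We conclude by taking real parts and summing over $j$.
\end{proof}

\subsection{A double convolution filter without uniform stability}

For constant lengths, every self-convolution of a filter gives a contractive iteration. The uniform bound of Theorem \ref{thm:main} does not extend to all these filters, however small the slope.

\begin{proposition}
Let $K$ be given by \eqref{eq:alif} on $\RR/2\ZZ$, with $k=k_\triangle*k_\triangle$. For every $\gamma>0$ and $\omega>0$, the supremum of $\|(I-\omega K)^m\|_\ell$ over all $m$ and all $\ell>0$ with $|\ell'|\le\gamma$ is infinite.
\end{proposition}

\begin{proof}
For $0<h<\min(\gamma,1/4)$ let $s=-3/2+2\pi\ii/h$ and $\lambda=\int k(z)(1+hz)^sdz$. Uniformly for $|z|\le2$,
\[
(1+hz)^s=e^{2\pi\ii z}\big(P_h(z)-\tfrac12\pi^2h^2z^4\big)+O(h^3),
\]
where $P_h$ is a polynomial of degree at most three. The transform $p^2$ of $k$ has a zero of order four at $2\pi$, with fourth derivative $24/(2\pi)^4$. Hence $\lambda=-3h^2/(4\pi^2)+O(h^3)$. Fix $h$ so small that $\operatorname{Re}\lambda<0$. Then $|1-\omega\lambda|>1$.

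Take $\ell(x)=h\max(|x|,\ve)$ for $|x|\le1$. Let $g(x)=x^s$ on $[\ve,1]$, and $g=0$ on the rest of the circle. Then $|g|^2\ell^2=h^2/x$ on $[\ve,1]$, and $(I-\omega K)^mg=(1-\omega\lambda)^mg$ on $[2^m\ve,2^{-m}]$. Since $K$ is real, its real and complex operator norms agree. For each $m$ we thus obtain
\[
\liminf_{\ve\to0}\|(I-\omega K)^m\|_\ell\ge|1-\omega\lambda|^m .\qedhere
\]
\end{proof}

\section{Conclusions}

For wave filters, the convergence of ALIF is governed by the slope of the length function measured against the speed of propagation. This gives a priori convergence for the triangular filter on the circle, and a convergent adaptive method on the sphere whose moving average is local, nonnegative and physically interpretable. On the sphere the critical slope is exactly $1$, both for the two-scale filter $\nu_*$ without damping and for the basic filter with damping $\omega\le1/25$.

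Several questions remain. For the basic filter without damping, we have shown only that the critical slope on the sphere lies in $[1/2,1]$. Our counterexample uses waves that are oblique to $\nabla\ell$, so it does not determine the critical slope on the circle. The smooth Fokker--Planck filters of \cite{clz} are not wave filters and are not covered. Finally, we have not studied the outer loop, nor the choice of $\ell$ from the data.

\end{document}
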